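# How many variables explain a nonlinear model? Distribution-free blinding and convex covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The blinding method of Fraiman, Gimenez and Svarc explains a fitted model by a few of its variables, replacing the others by their conditional means. For every continuous model on $[0,1]^p$, we characterize the number $d$ of variables that the method needs in the worst case over the distribution of the covariates, up to powers of $\log d$ in that number and in the error. The answer is a local entropy, defined through convex sets on which the model is nearly constant. In this worst-case sense, exhaustive search gains little over independent random selection. If for every distribution some $d$ variables give error $\varepsilon$, then selecting the variables independently, with probabilities that depend only on the model, gives error $O(k^2\varepsilon)$ with $O(d^{1+1/k}\log^9 d)$ variables on average, for $1\le k\le\log_2 d$. A loss of order $k$ is unavoidable. We also show that the models which can be blinded with a dimension-free number of variables are, approximately, the varying-coefficient multi-index models that satisfy an $\ell_1$ constraint.

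**Mathematics Subject Classification.** 62H99, 62G08, 62B10.

**Keywords.** Variable selection, blinding, nonlinear regression, local entropy.

## 1. Introduction

Most variable selection procedures choose the variables while they fit the model. Fraiman, Gimenez and Svarc [13] considered the situation in which a model $g$ has already been fitted, and one wants a few of the original variables that account for its output. Extending the work of Fraiman, Justel and Svarc [14] on classification, they keep the variables in a set $I$, replace the others by their conditional expectations, and measure how much $g$ changes. For regression and principal components in fixed dimension, they prove that exhaustive search with an empirical criterion is consistent (see also [15]).

Two questions remain. Which models can be explained in this way by few variables? And does a good subset have to be found by searching through all of them? We answer both in the distribution-free setting. The model is continuous, the covariates are bounded, and the guarantee must hold whatever their joint distribution.

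A simple example shows that blinding is harder than prediction. Let
$$g(x)=\frac2p\sum_{j=1}^{p/2}(2x[2j-1]-1)(2x[2j]-1),\qquad x\in[0,1]^p. \tag{1.1}$$
Under any distribution, $n$ random pairs predict $g(X)$ with root mean square error at most $n^{-1/2}$. Now let the two variables in each pair be equal, and let the pairs be independent fair bits. Then $g(X)=1$, but after blinding all but $d$ variables the model returns at most $2d/p$. So this smooth model, which has no influential variable, can only be explained by a positive fraction of its variables.

What matters is convexity, because a conditional mean stays in any convex set that carries the conditional distribution. Our main theorem compares three quantities: the worst-case error of the best subset, the worst-case error of independent random selection, and a local entropy that counts convex sets on which $g$ is nearly constant. They agree up to powers of $\log d$, in the number of variables and in the error. The comparison involves neither $p$ nor the modulus of continuity of $g$.

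For linear models, dimension-free bounds follow from Maurey's sampling argument [20]. The pinning lemmas of Montanari [19] and of Raghavendra and Tan [21], and their extension by Eldan [11], show that a little conditioning removes most correlations. Chatterjee and Dembo [9] and Austin [3] derive mean-field behaviour from an assumption that the gradients of a function have low complexity. These works provide sufficient conditions for approximations related to blinding. Our condition is also necessary, and we know of no earlier converse of this kind.

The closest structural results come from property testing. Blais and Yoshida [7] showed that a property testable from a constant number of uniform samples essentially depends on a constant number of averages, with a doubly exponential bound. Algorithms that read a few chosen coordinates can be converted into algorithms that read coordinates independently [10, 12], but the number of coordinates read must then grow as a power of the dimension. For blinding we obtain a conversion that is nearly lossless and independent of the dimension. Hu, Peale and Reingold [17] characterize the sample size needed to match a prescribed family of linear statistics. Here no such family is given, and constructing one from the model is a main part of the proof. Local entropy in Hellinger distance goes back to Le Cam [18] and Birgé [5].

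Section 2 contains the definitions, and Section 3 the main results and an empirical version. Section 4 discusses their use, Section 5 gives examples and a lower bound, and Section 6 concludes. The proofs are in the Appendix.

## 2. The setup: definitions and notation

We write $x[i]$ for the $i$th coordinate of $x$, and $x(I)$ for the coordinates in $I\subset\{1,\dots,p\}$. The Euclidean norm is $|\cdot|$, and $\|V\|=(E|V|^2)^{1/2}$ for a random vector $V$. The letter $C$ denotes universal constants. We make one assumption throughout.

**H1.** The covariates take values in $[0,1]^p$, and the model $g:[0,1]^p\to\mathbb R^l$ is continuous.

If $X$ has distribution $P$, the blinded vector and the objective function of [13] are
$$Z(I)=E(X\mid X(I)),\qquad h_P(I)=E|g(X)-g(Z(I))|^2 .$$
In regression, $g$ is the fitted regression function. In principal components analysis, it is the vector of the first $l$ scores. The model stays fixed when $P$ varies.

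The worst-case error of the **best subset** is
$$\mathcal B_d=\sup_P\ \min_{1\le\sharp I\le d}h_P(I)^{1/2},$$
where $P$ ranges over all distributions on $[0,1]^p$. The subset is chosen with full knowledge of $P$.

For $\pi\in[0,1]^p$, let $S_\pi$ contain each index $i$ independently with probability $\pi_i$. The worst-case error of **independent selection** is
$$\mathcal R_d=\inf_{\sum\pi_i\le d}\ \sup_P\ \big(E\,h_P(S_\pi)\big)^{1/2}.$$
Here the probabilities are fixed before $P$ is known.

The third quantity is geometric. A *weighting* $(J,w)$ consists of a set $J$ of indices and of numbers $w_i\ge0$ for $i\notin J$. Its *cost* is $\sharp J+\sum w_i$. The *section* of a point $y$ is $\{x\in[0,1]^p:x(J)=y(J)\}$. Put
$$\rho^2(s,t)=(\sqrt s-\sqrt t)^2+(\sqrt{1-s}-\sqrt{1-t})^2,\qquad H_w^2(x,y)=\sum_{i\notin J}w_i\,\rho^2(x[i],y[i]).$$
Let $B_w(y,t)$ be the set of points $x$ in the section of $y$ with $H_w^2(x,y)\le t$.

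A subset of the cube is *$\varepsilon$-flat* if it is convex and $|g(x)-g(x')|\le\varepsilon$ for all its points $x,x'$. Let $N_\varepsilon(A)$ be the least number of $\varepsilon$-flat sets that cover $A$. The **covering error** $\mathcal C_d$ is the infimum of the $\varepsilon$ for which some weighting of cost at most $d$ satisfies
$$\log N_\varepsilon(B_w(y,t))\le t\qquad\text{for all } y\in[0,1]^p,\ t\ge0. \tag{2.1}$$

## 3. Main results and an empirical version

For integers $d\ge2$ and $1\le k\le\log_2d$, put
$$m=m(d,k)=\big\lceil C_0\,d^{1+1/k}(\log_2d)^9\big\rceil,$$
where $C_0$ is a sufficiently large universal constant.

**Theorem 3.1.** *Under* **H1**,
$$\max\{\mathcal B_m,\mathcal R_m,\mathcal C_m\}\le Ck^2\min\{\mathcal B_d,\mathcal R_d,\mathcal C_d\}.$$

With $k=\lfloor\log_2d\rfloor$, both losses are powers of $\log d$. With $k$ fixed and large, the error changes by a constant factor and $m$ is at most of order $d^{1+\alpha}$, for any prescribed $\alpha>0$. The upper bound on $\mathcal B_m$ is attained by sets with exactly $\min(m,p)$ elements, so the theorem also holds if the cardinality is prescribed, as it is in [13].

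The next result describes the models that can be blinded. Let $\mathcal M_d$ be the infimum of the $\varepsilon$ for which there is a weighting $(J,a)$ of cost at most $d$ with the following property. For each section there are vectors $\beta_1,\dots,\beta_N$, with $1\le N\le e^d$, which vanish on $J$ and satisfy $|\beta_j[i]|\le a_i$ elsewhere, such that on that section
$$|g(x)-g(x')|\le\varepsilon\Big(1+\max_{j\le N}|\langle\beta_j,x-x'\rangle|\Big). \tag{3.1}$$
Up to an error $\varepsilon$, the model is then a Lipschitz function of linear indices. Their coefficients may vary with $x(J)$, and they obey the group lasso constraint $\sum_i\max_j|\beta_j[i]|\le d$.

**Theorem 3.2.** *Under* **H1**, *we have $\mathcal M_m\le Ck^2\mathcal B_d$ and $\mathcal B_{d^3+d}\le6\mathcal M_d$.*

Hence, over any family of continuous models of arbitrary dimensions, $\mathcal B_d\to0$ uniformly if and only if $\mathcal M_d\to0$ uniformly.

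For the empirical version, let $X,X_1,\dots,X_n$ be independent with distribution $P$. Fix $\zeta>0$, let $x^\circ$ be $x$ rounded down to the grid $\zeta\mathbb Z^p$, and put
$$\omega(\zeta)=\sup\{|g(x)-g(x')|:\max_i|x[i]-x'[i]|\le\zeta\}.$$
Given a set $S$, the partitioning estimate $\hat Z$ keeps the coordinates $X(S)$. Its other coordinates are averages over the observations with $X_j^\circ(S)=X^\circ(S)$. When there are no such observations, it uses default values.

**Theorem 3.3.** *Assume* **H1** *and $\min\{\mathcal B_d,\mathcal R_d,\mathcal C_d\}<\varepsilon$. There are probabilities $\pi$ with $\sum\pi_i\le m$, and default values depending only on $X^\circ(S)$ and on the random numbers used to draw $S=S_\pi$, such that for every $P$ and every $n\ge0$,*
$$\|g(X)-g(\hat Z)\|\le Ck^2\varepsilon+2\omega(\zeta).$$

No smoothness of the conditional means is needed. The default values alone achieve the bound, and replacing them by local averages preserves it at every sample size.

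## 4. Practical considerations

For a nonlinear model, $h_P(I)$ may increase when a variable is added to $I$. The guarantee for our random set does not suffer from this, since it holds for every enlargement chosen independently of $X$ (see (A.14)). One may therefore add variables for other reasons, or explain several models at once by the union of their sets.

If $g$ is invariant under a transitive group of permutations of the variables, the probabilities $\pi_i$ obtained from a bound on $\mathcal B_d$ can all be taken equal. It suffices to average the random set of Lemma A.1 over the group. For translation-invariant models of periodic images, for instance, uniformly random pixels are nearly optimal in the worst case.

For a general model, we prove that $\pi$ exists but give no efficient way to compute it. The constants are large, and the results are informative only when $m<p$. They also compare worst cases: for one particular distribution, the best subset may be much better than a random one.

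## 5. Some examples

### 5.1. Lipschitz models and neural networks

Suppose that $|g(x)-g(x')|\le Lp^{-1/2}|x-x'|$. Take $J=\emptyset$ and $w_i=d/p$. Since $|s-t|\le\rho(s,t)$, the set $B_w(y,t)$ lies in one $\varepsilon$-flat set when $t\le d\varepsilon^2/(4L^2)$. Thus $\mathcal C_d\le\varepsilon$ whenever
$$d\ge4(L/\varepsilon)^2\log N_\varepsilon([0,1]^p).$$
A real-valued ReLU network with $U$ hidden units is affine on each of at most $2^U$ convex regions. If it satisfies the Lipschitz condition above, then $N_\varepsilon([0,1]^p)\le2^U(1+L/\varepsilon)$. The resulting number of variables does not depend on $p$, on the depth or on the individual weights.

### 5.2. The theorem fails for prediction

Consider (1.1), with $p$ a multiple of 4, and suppose that $\sum\pi_i\le\sqrt p/2$. There are $p/4$ pairs in each of which the two probabilities add up to at most $2/\sqrt p$. With probability at least $3/4$, none of these pairs is fully selected.

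Give these pairs independent fair first bits, and let one fair coin decide whether all the second bits equal the first ones or all differ from them. Set the other variables to $1/2$. Then $g(X)=\pm1/2$, and every predictor based on $X(S_\pi)$ has mean square error at least $3/16$.

So for prediction, independent selection may need order $\sqrt p$ variables where the best subset needs a constant number. Theorem 3.1 depends on the particular form $g(E(X\mid X(I)))$ of the blinded model.

### 5.3. A growing loss is necessary

**Proposition 5.1.** *For every integer $k\ge3$, there are arbitrarily large $d$ and real-valued models satisfying* **H1** *for which $\mathcal R_{m(d,k)}>0$ and $\mathcal R_{m(d,k)}\ge(k/12)\,\mathcal B_d$.*

In particular, the factor $k^2$ in Theorem 3.1 cannot be replaced by $o(k)$, and there is no version with constant losses in both the error and the number of variables.

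## 6. Concluding remarks

For bounded covariates and continuous models, the worst-case performance of blinding is governed by the covering condition (2.1). It is nearly attained without searching for a subset adapted to the distribution.

We do not know whether the optimal loss in Theorem 3.1 has order $k$ or $k^2$, and we have not tried to optimize the power of the logarithm. It would also be useful to identify classes of models, beyond the symmetric ones, for which the selection probabilities can be computed efficiently.

## Appendix A.

The proof of Theorem 3.1 has three stages. First, each of the three hypotheses implies that $g$ is stable under perturbations whose conditional means are hard to move (Lemmas A.1–A.3). Second, duality turns this stability into flat sets defined by linear tests (Lemma A.4). Third, we count these sets and locate one from a random sample of coordinates (Lemmas A.5 and A.6).

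Fix $\varepsilon>\min\{\mathcal B_d,\mathcal R_d,\mathcal C_d\}$ and put
$$b=200\lceil\log_2d\rceil,\qquad\tau=e^{2-b},\qquad r=\frac{d^{-1/k}}{8b},\qquad W=1000\,b^4d^{1+1/k}.$$
Since $d\le2^{b/200}$ and $b\ge200$,
$$(100b^2W)^2\le2^b. \tag{A.1}$$
If $u_0\le bd$ and $u_{j+1}\le r(u_j+b)$ for $j<k$, then
$$u_k\le r^kbd+2rb\le1/2. \tag{A.2}$$

We write $\mathbb I$ for mutual information, and $\mathrm{kl}(s,t)$ for the Kullback–Leibler divergence between Bernoulli laws. We have
$$\rho^2(s,t)\le\min\{2|s-t|,\mathrm{kl}(s,t)\},\qquad \mathrm{kl}(s,t)\le b\min\{1,\rho^2(s,t)\}\ \text{ if }\tau\le t\le1-\tau. \tag{A.3}$$
The comparison of $\mathrm{kl}$ with $b\rho^2$ follows from the elementary inequality $u\log u-u+1\le(2+\log^+u)(\sqrt u-1)^2$; see [6].

Consider a weighting $(J,w)$ of cost at most $W$. A *centre* is a point whose coordinates outside $J$ lie in $[\tau,1-\tau]$. Truncating those coordinates of $x$ gives a centre $\bar x$. For centres $y,z$ in the section of $x$, put
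$$D(x,y)=\sum_{i\notin J}w_i\,\mathrm{kl}(x[i],y[i]),\qquad G_x(y,z)=D(x,y)-D(x,z)=\sum_{i\notin J}w_if_i,$$
where
$$f_i=x[i]\log\frac{z[i]}{y[i]}+(1-x[i])\log\frac{1-z[i]}{1-y[i]}.$$
Both logarithms are at most $b$ in absolute value, and $G_x$ is affine in $x$. By (A.1) and (A.3),
$$D(x,\bar x)\le bH_w^2(x,\bar x)\le2b\tau W\le1/2. \tag{A.4}$$

A finitely valued random vector $X$ in the section of a centre $y$ is *diffuse around $y$* if
$$E\,H_w^2(E(X\mid L),y)\le\mathbb I(X;L)+b \tag{A.5}$$
for every finitely valued $L$ jointly distributed with $X$. This is a variant of entropic independence [2]. The weighting is *$\eta$-stable* if $\Pr(|g(X)-g(y)|\le\eta)>0$ for all such $X$ and $y$.

### A.1. Stability

**Lemma A.1.** *If $\mathcal B_d<\varepsilon$ or $\mathcal R_d<\varepsilon$, there is a random set $I$ with $E\,\sharp I\le d$ such that, for every finitely valued pair $(X,V)$ independent of $I$,*
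$$\|g(X)-g(E(X\mid V,I,X(I)))\|\le\varepsilon. \tag{A.6}$$

*Proof.* By conditioning on $V$, it suffices to have $E\,h_P(I)\le\varepsilon^2$ for all finitely supported $P$. If $\mathcal R_d<\varepsilon$, this holds by definition.

Suppose that $\mathcal B_d<\varepsilon$. Regard $h_P$ as a vector indexed by the nonempty sets of size at most $d$. Let $X_1,\dots,X_n$ have finitely supported laws $P_1,\dots,P_n$, let $\nu$ be an independent index with law $(\alpha_j)$, and choose distinct $c_j\in[0,1]$.

For small $t>0$, any single coordinate of
$$(1-t)X_\nu+tc_\nu(1,\dots,1)$$
determines both $\nu$ and the corresponding coordinate of $X_\nu$. By continuity of $g$, the objective function of this vector tends to $\sum_j\alpha_jh_{P_j}$ as $t\to0$. Hence every convex combination of the vectors $h_P$ has a coordinate at most $\varepsilon^2$.

Separate their convex hull from the open orthant $\{v:v_I>\varepsilon^2\text{ for all }I\}$. The separating functional is nonnegative, and after normalization it is the required law of $I$. □

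**Lemma A.2.** *If $\mathcal B_d<\varepsilon$ or $\mathcal R_d<\varepsilon$, there is a $54k^2\varepsilon$-stable weighting of cost at most $W/15$.*

The proof blinds and resamples repeatedly, and each round removes most of the remaining information. Repeated reduction with fresh random sets is also the scheme of the spread argument in [1].

*Proof.* Let $I_1,I_2,\dots$ be independent copies of the set in Lemma A.1, and put
$$q_i=\Pr(i\in I_1),\qquad\theta=\frac r{8b^3},\qquad J=\{i:q_i>\theta\},\qquad w_i=\frac{q_i}\theta .$$
The cost is at most $d/\theta\le W/15$. The coordinates in $J$ are constant in what follows, so we delete them from all index sets and sums.

*Step 1: rounding.* A *rounding* of $x$ is a vector $\xi$ in the section of $x$ whose coordinates outside $J$ are independent Bernoulli variables with means $x[i]$. We claim that
$$\|g(\xi)-g(x)\|\le3k\varepsilon. \tag{A.7}$$
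Let $\xi_0=\xi$, and let $\xi_j$ equal $\xi$ on $I_1\cap\dots\cap I_j$ and $x$ elsewhere. Blinding $\xi_j$ with $I_{j+1}$, given $I_1,\dots,I_j$, produces $\xi_{j+1}$. So (A.6) gives $\|g(\xi)-g(\xi_{k+1})\|\le(k+1)\varepsilon$.

The event $I_1\cap\dots\cap I_{k+1}=\emptyset$ is independent of $\xi$ and has probability at least $1-d\theta^k\ge1/2$. On this event $\xi_{k+1}=x$. Since $\sqrt2(k+1)\le3k$, (A.7) follows.

*Step 2: the chain.* Let $Z_0$ be diffuse around $y$ and independent of the sets. Recursively, let $X_j$ be a fresh rounding of $Z_j$, and put
$$L_{j+1}=X_j(I_{j+1}),\qquad Z_{j+1}=E(X_j\mid I_1,\dots,I_{j+1},L_{j+1}).$$
By (A.6) and (A.7),
$$\|g(Z_0)-g(X_k)\|\le3k(k+1)\varepsilon+k\varepsilon\le7k^2\varepsilon. \tag{A.8}$$
Let $Y$ be an independent rounding of $y$. With $I_0=\emptyset$, define
$$a_{u,i}=\mathbf 1_{\{i\notin I_u\}}E\big(\mathrm{kl}(Z_u[i],y[i])\mid I_1,\dots,I_u\big),\qquad \Gamma_j=\sum_{u=0}^j\theta^{j-u}\sum_iq_i\,Ea_{u,i}.$$
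Then $\Gamma_0\le bd$. We shall show that $\Gamma_k\le1/2$.

*Step 3: information bounds.* Fix $j\le k$. The sets
$$F_u=(I_{u+1}\cap\dots\cap I_{j+1})\setminus I_u,\qquad0\le u\le j,$$
partition $I_{j+1}$. A selected binary coordinate is changed neither by blinding nor by rounding. Therefore $L=L_{j+1}$ consists of the blocks $X_0(F_0),\dots,X_j(F_j)$. Put $\Lambda_j=\sum_{u\le j}\sum_{i\in F_u}a_{u,i}$. Since $a_{u,i}$ is independent of the later sets,
$$E\Lambda_j=\sum_{u\le j}\sum_iq_i^{j+1-u}Ea_{u,i}\le\Gamma_j.$$

Until (A.10), we condition on all the sets. Let $\mathcal F_{-1}=\sigma(Z_0)$ and $\mathcal F_u=\sigma(Z_0,X_0,\dots,X_u)$. Given $\mathcal F_{u-1}$, the block $X_u(F_u)$ has independent Bernoulli coordinates with means $Z_u[i]$. The chain rule and the convexity of divergence give the following statement.

(∗) For $-1\le v\le j$, the conditional law of the blocks with $u>v$, given $\mathcal F_v$, has mean divergence at most $\Lambda_j$ from the law of the corresponding coordinates of $Y$.

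In particular, $\mathbb I(Z_0;L)\le\Lambda_j$. Now let $O$ be the complement of $I_{j+1}$, and let $0\le v\le j$. Given $\mathcal F_{v-1}$, the blocks with $u<v$ are known, and the block $X_v(F_v)$ is independent of $X_v(O)$. Applying (∗) to the remaining blocks gives $\mathbb I(X_v(O);L\mid\mathcal F_{v-1})\le\Lambda_j$. The coordinates of $X_v(O)$ are conditionally independent, and $\mathrm{kl}$ is jointly convex. Hence
$$\Lambda_j\ge\sum_{i\in O}E\,\mathrm{kl}\big(E(X_v[i]\mid L,\mathcal F_{v-1}),Z_v[i]\big)\ge\sum_{i\in O}E\,\mathrm{kl}\big(E(X_v[i]\mid L),E(Z_v[i]\mid L)\big). \tag{A.9}$$

*Step 4: contraction.* Measure the distance between random vectors $U,U'$ by $\big(E\sum_{i\in O}q_i\rho^2(U[i],U'[i])\big)^{1/2}$. We use three facts.

- By (A.9), the distance between $E(X_v\mid L)$ and $E(Z_v\mid L)$ is at most $(\theta\Lambda_j)^{1/2}$.
- For $1\le v\le j$, the variables $L$ and $X_{v-1}$ are independent given $L_v$. Thus $E(Z_v\mid L)=E(X_{v-1}\mid L)$.
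- By (A.5), the distance between $E(Z_0\mid L)$ and $y$ is at most $(\theta(\Lambda_j+b))^{1/2}$.

Since $Z_{j+1}=E(X_j\mid L)$, the triangle inequality and (A.3) give
$$\sum_iq_ia_{j+1,i}\le b(j+2)^2\theta(\Lambda_j+b). \tag{A.10}$$
For $j<k$ we have $j+2\le2b$. Averaging over the sets,
$$\Gamma_{j+1}\le\theta\Gamma_j+4b^3\theta(\Gamma_j+b)\le r(\Gamma_j+b).$$
So $\Gamma_k\le1/2$ by (A.2).

*Step 5: conclusion.* Let $V=(Z_0,I_1,\dots,I_k)$ and $I=I_{k+1}$. Apply (A.6) to the vector that equals $X_k$ or $Y$ according to an independent fair coin. We obtain a function $\phi$ such that $\phi(V,I,X_k(I))$ and $\phi(V,I,Y(I))$ approximate $g(X_k)$ and $g(Y)$, respectively, within $\sqrt2\varepsilon$ in $\|\cdot\|$. By (A.7) and (A.8),
$$\|g(Z_0)-\phi(V,I,X_k(I))\|\le9k^2\varepsilon,\qquad\|g(y)-\phi(V,I,Y(I))\|\le9k^2\varepsilon.$$

By (∗) with $v=-1$, the divergence between the laws of these two triples is at most $\Gamma_k\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Chebyshev's inequality now shows that, with probability at least $1-1/2-2/9>0$, the value $\phi(V,I,X_k(I))$ is within $27k^2\varepsilon$ of both $g(Z_0)$ and $g(y)$. □

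**Lemma A.3.** *If $\mathcal C_d<\varepsilon$, there is a $(k+1)\varepsilon$-stable weighting of cost at most $W/15$.*

*Proof.* Let $(J,w)$ have cost at most $d$ and satisfy (2.1). We use the weighting $(J,2w/r)$. Let $Z_0$ be diffuse around $y$ for it. For each integer $n\ge1$, fix a cover of $B_w(y,n)$ by at most $e^n$ sets that are $\varepsilon$-flat.

Given $Z_j$, let the label $L_{j+1}$ record $n=\lfloor H_w^2(Z_j,y)\rfloor+1$ and the first set of the $n$th cover that contains $Z_j$. Put $Z_{j+1}=E(Z_j\mid L_{j+1})$. By convexity, $Z_{j+1}$ lies in that same set, so $|g(Z_{j+1})-g(Z_j)|\le\varepsilon$. Each label is a function of the preceding one, so $Z_{j+1}=E(Z_0\mid L_{j+1})$.

Let $u_j=EH_w^2(Z_j,y)$. Compare the law of $L_{j+1}$ with the weights $(2e)^{-n}$, whose sum over all labels is at most 1. This shows that its entropy is at most $2(u_j+1)$. By (A.5),
$$u_{j+1}\le\tfrac r2(2u_j+2+b)\le r(u_j+b).$$
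Also $u_0\le2d$, so $u_k\le1/2$. With positive probability, $Z_k$ therefore belongs to $B_w(y,1/2)$. This ball is covered by one $\varepsilon$-flat set, because $e^{1/2}<2$. On that event, $|g(Z_0)-g(y)|\le(k+1)\varepsilon$. □

### A.2. Flat sets defined by linear tests

From now on, $\eta=108k^2\varepsilon$ and $c_n=2+2\log n$.

**Lemma A.4.** *There is a weighting $(J,w)$ of cost at most $W$ with the following property. For each centre $y$ there are centres $z_1(y),z_2(y),\dots$ in its section such that $|g(x)-g(y)|\le\eta$ on the set*
$$K(y)=\{x\in[0,1]^p:\ x(J)=y(J),\ G_x(y,z_n(y))\le c_n\text{ for all }n\}.$$
*This set is compact and convex, and it contains $y$.*

*Proof.* Take the $(\eta/2)$-stable weighting given by Lemma A.2 or A.3. We work with it first, and multiply the weights by 15 at the end. Let $A$ be the compact set of points $x$ in the section of $y$ with $|g(x)-g(y)|\ge\eta$. We may assume that $A$ is nonempty.

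We claim that every finitely valued $X$ in $A$ satisfies $\max_zE\,e^{G_X(y,z)}>e^{b-1}$, where $z$ ranges over the centres of the section. Suppose not. Given a label $L$ and one of its values $\ell$, let $x=E(X\mid L=\ell)$. By (A.3), (A.4) and the variational formula for the divergence,
$$H_w^2(x,y)-1\le G_x(y,\bar x)\le\mathrm{KL}(P_{X\mid L=\ell},P_X)+b-1.$$
Averaging over $\ell$ shows that $X$ is diffuse around $y$, which contradicts stability.

By the minimax theorem for a continuous kernel on compact sets, there is a probability measure $\nu$ on the centres such that
$$\int e^{G_x(y,z)}\nu(dz)\ge e^{b-1}\qquad\text{for all }x\in A.$$
Consequently, for each $x\in A$ there is an integer $u\ge b-3$ with
$$\nu\{z:G_x(y,z)\ge u\}\ge e^{-2u}. \tag{A.11}$$
Otherwise the integral would be at most $e^{b-3}+\sum_{u\ge b-3}e^{1-u}<e^{b-1}$.

Fix an integer $u\ge b-3$. Draw $n=\lceil e^{6u}\rceil$ independent points $z_j$ from $\nu$, and let $\varphi(s)=\min\{1,(s-u+1)_+\}$, a 1-Lipschitz function with $\varphi(0)=0$. With independent random signs $\sigma_j$, symmetrization and the contraction principle [8, Chap. 11] give
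$$E\sup_x\Big(\int\varphi(G_x(y,z))\,\nu(dz)-\frac1n\sum_j\varphi(G_x(y,z_j))\Big)\le2E\sup_x\frac1n\sum_j\sigma_jG_x(y,z_j)\le\frac{4bW}{\sqrt n}.$$
The last step bounds the contributions of the two logarithms in each $f_i$ separately. By (A.1), the right-hand side is less than $e^{-2u}$. So there is a list of $n$ centres which, for every $x$ satisfying (A.11), contains a $z$ with $G_x(y,z)>u-1$.

Concatenate these lists in increasing order of $u$. A member of the list for $u$ has position $n\le e^{7u}$, and hence $c_n\le2+14u\le15(u-1)$. After the weights are multiplied by 15, every $x\in A$ violates a constraint defining $K(y)$. Finally, the constraints are affine in $x$, and $G_y(y,z)=-D(y,z)\le0$. □

We keep this weighting, and put $a_i=8bw_i$ and $|x|_a=\sum_{i\notin J}a_i|x[i]|$.

We next assign a description length to moves between centres. A *word* is a well-bracketed string of positive integers and brackets. The integer $n$ has length $c_n$, and each bracket has length 2. Words act on centres as follows.

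- The integer $n$ sends $y$ to $z_n(y)$.
- Concatenation is composition.
- If a word sends $y$ to $z$, then that word enclosed in brackets sends $y$ to $(y+z)/2$.

Let $c(y,z)$ be the least total length of a word sending $y$ to $z$, or $\infty$ if there is none. Then $c(y,y)=0$, and $c$ satisfies the triangle inequality. Since $\sum_ne^{-c_n}+2e^{-2}<1/2$, we also have
$$\sum_ze^{-c(y,z)}\le2,\qquad c(y,z_n(y))\le c_n,\qquad c\Big(y,\frac{y+z}2\Big)\le c(y,z)+4. \tag{A.12}$$

**Lemma A.5.** *Every ball $B_a(y,t)$ is covered by at most $e^t$ of the sets $K(z)$, and by one of them if $t<4$. Moreover, for $x,x'$ in the same section,*
$$|g(x)-g(x')|\le2\eta(1+|x-x'|_a). \tag{A.13}$$

*Proof.* We use a potential argument familiar from multicalibration [16]. If $x\in B_a(y,t)$, then (A.3) and (A.4) give
$$D(x,\bar y)\le2bH_w^2(x,y)+2bH_w^2(y,\bar y)\le t/4+1.$$
Start at $z=\bar y$. While $x\notin K(z)$, move to a centre $z_n(z)$ whose constraint is violated. This decreases $D(x,\cdot)$ by more than $c_n$. The process therefore stops at some $z$ with $x\in K(z)$ and $c(\bar y,z)\le t/4+1$.

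If $t<4$, then $z=\bar y$, because every nonempty word has length at least 2. If $t\ge4$, there are at most $2e^{t/4+1}\le e^t$ possible centres, by (A.12).

Finally, if $|x-x'|_a\le1$, then $H_a^2(x,x')\le2$, so both points lie in one set $K(z)$. Subdividing the segment from $x$ to $x'$ gives (A.13). □

### A.3. Locating a flat set from a sample of coordinates

The preceding proof may use as many as order $W$ moves, so we cannot afford a fresh sample for each of them. We use $b$ rounds of likelihood maximization with a description length penalty, in the manner of Barron and Cover [4].

Put $\delta=1/(110b)$, $\kappa_0=1/(eb)$ and $T=4b/(\delta^2\kappa_0)=O(b^4)$. Let $\mathbf N=(N_{j,i})$, for $0\le j<b$ and $i\notin J$, be independent Poisson variables with means $Tw_i$. Define
$$S=J\cup\{i:N_{j,i}>0\text{ for some }j\}.$$
Then $S$ has the law of some $S_\pi$, and $\sum\pi_i\le bTW\le m/2$ if $C_0$ is large enough.

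**Lemma A.6.** *There is a centre $\hat y$ in the section of $x$, determined by $\mathbf N$ and $x(S)$, such that for every $x$,*
$$\Pr(x\notin K(\hat y))\le\gamma:=4be^{-b}.$$

*Proof.* Call a centre $y$ *$(\kappa,\Delta)$-good* if $G_x(y,z)\le\kappa(c(y,z)+\Delta)$ for all centres $z$ in its section. Put $\kappa_j=\kappa_0(1+1/b)^j$ and $\Delta_j=2^{b-j}b$.

The centre equal to $1/2$ outside $J$ is $(\kappa_0,\Delta_0)$-good, since there $G_x\le W\le2^b/e$. A $(\kappa_b,\Delta_b)$-good centre $y$ has $x\in K(y)$, since
$$G_x(y,z_n(y))\le(c_n+b)/b\le c_n.$$
It remains to pass from a $(\kappa_j,\Delta_j)$-good centre $y$ to a $(\kappa_{j+1},\Delta_{j+1})$-good one, using only the counts $N_{j,i}$, with failure probability at most $4e^{-b}$. We write $\kappa=\kappa_j$ and $\Delta=\Delta_j$.

For the countably many $z$ with $c(z):=c(y,z)<\infty$, put
$$G(z)=G_x(y,z),\quad\hat G(z)=\frac1T\sum_iN_{j,i}f_i,\quad Q(z)=\sum_iw_if_i^2,\quad U(z)=\kappa(c(z)+2\Delta).$$
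Let $\lambda=\delta/(4b)$. Since $e^u-1-u\le u^2$ for $|u|\le1$, the Poisson moment generating function gives
$$E\exp\big(\pm\lambda T(\hat G(z)-G(z))\big)\le\exp(T\lambda^2Q(z)).$$
By Markov's inequality and (A.12), with probability at least $1-4e^{-b}$,
$$|\hat G(z)-G(z)|\le\lambda Q(z)+\delta\kappa_0(c(z)+b)\qquad\text{for all }z.$$
We work on this event.

Midpoints control $Q$. The function $\log\frac{1+e^u}2=\frac u2+\log\cosh\frac u2$ is convex. It is at least $\frac u2+\frac{u^2}{8b}$ for $|u|\le b$, because $\log\cosh s\ge s^2/(2+2|s|)$. Jensen's inequality in each coordinate gives
$$G\Big(\frac{y+z}2\Big)\ge\frac{G(z)}2+\frac{Q(z)}{8b}.$$
By goodness and (A.12), the left-hand side and $G(z)$ are both at most $U(z)$. Hence $\lambda Q\le\delta(2U-G)$, and
$$|\hat G(z)-G(z)|\le\delta(3U(z)-G(z))\qquad\text{for all }z. \tag{$**$}$$

Let $y'$ maximize $\hat G(z)-\kappa(1+102\delta)c(z)$, with ties broken in a fixed order. A maximizer exists because $\hat G$ is bounded and each sublevel set of $c$ is finite. Write $c'=c(y')$. Comparison with $z=y$ and (∗∗) give
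$$0\le\kappa(1+102\delta)c'\le\hat G(y')\le(1-\delta)G(y')+3\delta U(y')\le(1+2\delta)\kappa(c'+2\Delta).$$
It follows that $G(y')\ge-U(y')$ and $100\delta c'\le3\Delta$. In particular, $8\delta(c'+2\Delta)\le\Delta/2$.

To check that $y'$ is good, we need only consider $z$ with $c''=c(y',z)<\infty$ and $G(z)>G(y')$. Put $\bar U=\kappa(c'+c''+2\Delta)$. At both $y'$ and $z$ we have $U\le\bar U$ and $G\ge-\bar U$, so (∗∗) bounds both errors by $4\delta\bar U$. By the maximality of $y'$ and the triangle inequality for $c$,
$$G_x(y',z)=G(z)-G(y')\le\kappa(1+102\delta)c''+8\delta\bar U\le\kappa\big((1+110\delta)c''+\Delta/2\big).$$
This is at most $\kappa_{j+1}(c''+\Delta_{j+1})$, as required. □

### A.4. Proofs of the main results

*Proof of Theorem 3.1.* The sets $K(z)$ are $2\eta$-flat, and $(J,a)$ has cost at most $8bW\le m$. So Lemma A.5 gives $\mathcal C_m\le2\eta$.

Let $I\supset S$ be any random set such that $(\mathbf N,I)$ is independent of $X$. We show that
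$$E\,h_P(I)\le(7\eta)^2\qquad\text{for every }P. \tag{A.14}$$
Since $I\supset J$, we may condition on $X(J)$ and assume that $P$ lives on one section. The rule of Lemma A.6 is then measurable, as it chooses among countably many centres.

Let $X'=X$ if $X\in K(\hat y)$, and $X'=\hat y$ otherwise. Put $Z'=E(X'\mid\mathbf N,I,X(I))$. The set $K(\hat y)$ is closed, convex and determined by the conditioning variables, so it contains $Z'$. By Lemma A.6 and (A.1),
$$\big\|\,|X-X'|_a\big\|\le8bW\sqrt\gamma\le1/4.$$
Jensen's inequality gives the same bound for $|Z(I)-Z'|_a$. Using (A.13) twice,
$$\|g(X)-g(Z(I))\|\le\tfrac52\eta+\|g(X')-g(Z')\|+\tfrac52\eta\le7\eta.$$

Taking $I=S$ gives $\mathcal R_m\le7\eta$. The event $\sharp S\le m$ has probability at least $1/2$. On it, enlarge $S$ to a set with exactly $\min(m,p)$ elements. Then (A.14) gives $\mathcal B_m\le10\eta$. Finally, let $\varepsilon$ decrease to $\min\{\mathcal B_d,\mathcal R_d,\mathcal C_d\}$. □

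*Proof of Theorem 3.2.* Each section equals a ball $B_a(y,16bW)$, so it is covered by at most $e^{16bW}$ sets $K(z)$. Consider two of them, $K$ and $K'$, at $|\cdot|_a$-distance at least 1. By the minimax theorem there is a vector $\beta$, vanishing on $J$ and with $|\beta[i]|\le a_i$ elsewhere, such that $\langle\beta,x-x'\rangle\ge1$ on $K\times K'$. Take one such vector for each pair, together with the zero vector. There are at most $e^m$ of them.

If $\max_j|\langle\beta_j,x-x'\rangle|<1$, then members of the cover containing $x$ and $x'$ are at distance less than 1. By (A.13), $|g(x)-g(x')|\le2\eta+4\eta+2\eta$. Subdividing segments gives (3.1) with $8\eta$ in place of $\varepsilon$. This proves the first inequality.

For the second, suppose that $(J,a)$ and the vectors $\beta_j$ satisfy the definition of $\mathcal M_d$ with error $\varepsilon$. Put $A=\sum a_i\le d$. The case $A=0$ is immediate. Otherwise, draw $n=d^3$ independent indices $i_1,\dots,i_n$ with probabilities $a_i/A$, and let $I$ consist of these indices and $J$. Condition on $X(J)$, and put
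$$s_j=\frac An\sum_{u=1}^n\frac{\beta_j[i_u]X[i_u]}{a_{i_u}}.$$
Given $X$, this is an average of independent variables in $[-d,d]$ with mean $\langle\beta_j,X\rangle$. Hoeffding's inequality gives
$$\Pr\Big(\max_j|s_j-\langle\beta_j,X\rangle|>t\Big)\le2e^{d-dt^2/2}.$$
So the second moment of this maximum is at most 6. The $s_j$ are functions of the selected indices and variables, so by Jensen's inequality the same bound holds with $Z(I)$ in place of $X$. By (3.1),
$$\|g(X)-g(Z(I))\|\le(1+2\sqrt6)\varepsilon\le6\varepsilon.$$
After averaging over $X(J)$, some realization of $I$ satisfies this bound. □

*Proof of Theorem 3.3.* Apply Lemma A.6 to $X^\circ$, and write $K=K(\hat y)$. Take the default values from a point that agrees with $X^\circ$ on $S$, chosen in $K$ whenever this is possible.

Call $X_j$ a match if $X_j^\circ(S)=X^\circ(S)$. If there are matches, let $\tilde Z$ be the average of their rounded values $X_j^\circ$, and let $\alpha$ be the fraction of these values outside $K$. Otherwise, let $\tilde Z$ be the default point and put $\alpha=\mathbf 1_{\{X^\circ\notin K\}}$. In both cases, $\tilde Z$ is within $|\cdot|_a$-distance $8bW\alpha$ of $K$.

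Given $\mathbf N$ and the rounded $S$-coordinates of all the vectors, each match has the same law as $X$. Hence $E\alpha^2\le E\alpha\le\gamma$. The argument for (A.14) gives $\|g(X^\circ)-g(\tilde Z)\|\le7\eta$. All coordinates of $X-X^\circ$ and of $\hat Z-\tilde Z$ are at most $\zeta$ in absolute value, which accounts for the term $2\omega(\zeta)$. □

*Proof of Proposition 5.1.* Divide $p=sn$ variables into $n=2^s$ blocks of size $s$. On a block, define
$$\psi(u)=\Big(1-2\sum_i\min\{u[i],1-u[i]\}\Big)_+.$$
This function is convex and takes values in $[0,1]$. It equals 1 at the vertices and vanishes if some coordinate is $1/2$. Let $F$ be its sum over the blocks, and let $g=\log(1+F)$. We fix $k$ and take $s$ large.

Suppose that $\sum\pi_i\le p/4$. Choose $n/2$ blocks on which the average of $\pi_i$ is at most $1/2$. Each is fully selected with probability at most $2^{-s}$, so with probability at least $1/2$ none of them is. Put independent fair bits on these blocks and $1/2$ elsewhere. Then $g(X)=\log(1+n/2)$, while $g(Z(S_\pi))=0$ with probability at least $1/2$. Thus $\mathcal R_{p/4}\ge s/3$.

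Now let $I$ contain each whole block independently with probability $\vartheta=n^{-2/k}$. For an arbitrary $P$, let $F_I$ be the part of $F(X)$ that comes from the selected blocks, and put
$$Y_1=\frac{1+F(X)}{1+F_I}\ge1,\qquad Y_2=\frac{1+F(Z(I))}{1+F_I}\ge1.$$
Adding a block at most doubles $1+F_I$. So for each block $B$,
$$E\Big(\frac{\mathbf 1_{\{B\subset I\}}}{1+F_I}\,\Big|\,X\Big)\ge\frac\vartheta2\,E\Big(\frac1{1+F_I}\,\Big|\,X\Big).$$
Multiplying by $\psi(X(B))$ and summing over the blocks gives $EY_1\le3/\vartheta$. By convexity of $F$, we also have $EY_2\le EY_1$.

Markov's inequality gives $\Pr(\log Y_j>\log(3/\vartheta)+t)\le e^{-t}$ for $j=1,2$. Hence
$$\|g(X)-g(Z(I))\|\le2\log(3/\vartheta)+2\sqrt2\le3s/k.$$
Put $d=\lceil2\vartheta p\rceil$. Since $\vartheta n\to\infty$, the probability that $1\le\sharp I\le d$ tends to 1. Thus $\mathcal B_d\le4s/k$ for large $s$. Finally,
$$m(d,k)=O\big(\vartheta p^{1+1/k}\log^9p\big)=o(p),$$
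so $\mathcal R_{m(d,k)}\ge s/3\ge(k/12)\mathcal B_d$. □
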